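# The Price of Self-Recall: Speed of Learning under Monotone Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast agents in the Learning without Recall model can learn when each takes her own last belief as her prior and responds monotonically to the beliefs of others. We assume two states, uniform initial beliefs, and i.i.d. Gaussian or symmetric binary signals. The *worth* of an update rule is the error exponent of its slowest agent divided by that of an isolated agent. Geometric averaging on the complete graph makes $n$ agents worth $n$. With self-recall and Gaussian signals, the optimal worth over all networks and all monotone rules is of order $n^{2/3}$. It is of order $n^{1/2}$ if each agent treats the two states alike, and it equals $4-8\sqrt{2/n}+O(1/n)$ if the rule is log-linear. For binary signals of accuracy $(1+\delta)/2\le 5/8$, the first two orders become $n^{2/3}+n\delta$ and $n^{1/2}+n\delta^2$, and we determine the log-linear optimum in a weak-signal limit.

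## 1. Introduction & Background

An agent who hears her neighbors' opinions must decide what to do with her own. In the Learning without Recall model of Rahimian and Jadbabaie (2015), she repeats a one-step Bayesian update, and this decision is encoded in the priors that she uses. One choice of priors replaces her belief by a geometric average of neighboring beliefs. Another, which we call *self-recall*, keeps her last belief as her prior and adds the social evidence to it. Those authors show that both choices can lead to the truth, and they study how fast beliefs concentrate. Beliefs can concentrate quickly through overconfidence alone, however, so this does not tell us how often the agents are wrong.

For averaging rules the error probability is well understood. Lalitha et al. (2018) study large deviations of the beliefs, Huang and Wang (2024) show that suitable weights attain the centralized error exponent, and Scala et al. (2026) quantify the remaining sub-exponential loss. Molavi et al. (2018) derive log-linear rules from axioms that include monotonicity and label neutrality, two notions that we borrow. Uribe and Jadbabaie (2018) let self-weights tend to one, while all weights still sum to one.

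Limits on aggregation are known in other settings. When agents see only each other's actions, the speed of learning is bounded in the size of the group. Harel et al. (2021) prove this for myopic agents, who with Gaussian signals do no better than four agents pooling their data. For bounded signals, Huang et al. (2024) treat equilibria on networks, and Brandl (2025) treats arbitrary strategies by looking at the slowest agent, a criterion that we adopt. In sequential models, Eyster and Rabin (2014) show that rational agents often need to anti-imitate, and Dasaratha and He (2019) show that symmetric generations networks aggregate at most two signals per generation. These results do not cover long-lived agents who exchange exact beliefs.

We ask for the best accuracy that self-recall permits when the network and the treatment of neighbors are chosen freely, subject only to monotonicity. To our knowledge this optimization has not been studied. For two states, uniform initial beliefs and i.i.d. signals, we find that $n$ agents are worth the following number of agents who pool their signals.

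| Response to neighbors | Gaussian signals | Binary signals, accuracy $\frac{1+\delta}{2}\le\frac58$ |
|---|---|---|
| monotone | $\asymp n^{2/3}$ | $\asymp n^{2/3}+n\delta$ |
| monotone and neutral | $\asymp n^{1/2}$ | $\asymp n^{1/2}+n\delta^2$ |
| log-linear, nonnegative weights | $4-8\sqrt{2/n}+O(1/n)$ | $\to(2+\beta)^2$ if $\delta\to0$, $n\to\infty$, $n=\delta^{-\beta+o(1)}$ |

The upper bounds hold on every network, and the lower bounds use complete or complete bipartite graphs. With Gaussian signals, therefore, no monotone rule with self-recall retains a fixed fraction of the information of a growing population. Nonlinear rules nevertheless beat log-linear ones by an unbounded factor, and agents who are biased in opposite directions beat neutral agents by another.

One conflict drives these results. To withstand her own bad luck, a self-recalling agent must hold an inflated belief, and an inflated belief takes long to reverse after the group has had a misleading start. A wrong consensus is also the obstacle in Harel et al. (2021) and Brandl (2025). There it persists because actions hide information. Here it persists because nobody discounts her own past.

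## 2. The Model of Agents with Self-Recall

**Notation.** There are $n\ge2$ agents. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Signals and Environment.** The state is $+$ or $-$, with corresponding probability measures $\mathbb P_+$ and $\mathbb P_-$. Given the state, signals are i.i.d. over agents and times $t\ge1$. They are either Gaussian, with two different means and a common variance, or binary, matching the state with probability $(1+\delta)/2$ where $0<\delta\le1/4$. In the Gaussian case we write $\delta=0$ and $1/\delta=\infty$.

We take all log-ratios as $+$ over $-$, and divide them by the Kullback–Leibler divergence between the two signal distributions. The log-likelihood ratio $\lambda_{i,t}$ of a signal then has law $F_{\pm1}$ under $\mathbb P_\pm$, where the law $F_d$ of mean $d$ is defined as follows.

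- For Gaussian signals, $F_d=\mathcal N(d,1/(2C))$, where $C$ is the Chernoff information of one signal.
- For binary signals, $F_d$ is supported on $\{\pm1/\delta\}$ and $|d|\le1/\delta$. The Chernoff information is $C=-\frac12\log(1-\delta^2)\in[\delta^2/2,\delta^2]$.

Let $K(d)=D_{KL}(F_d\|F_1)$. In the Gaussian case $K(d)=C(d-1)^2$. In the binary case, Pinsker's inequality and the chi-square bound place $K(d)$ between $\delta^2(d-1)^2/2$ and $\delta^2(d-1)^2/(1-\delta^2)$. In both cases, then,
$$\tfrac12C(d-1)^2\le K(d)\le 3C(d-1)^2.\tag{1}$$
By the theorems of Chernoff and Cramér (Dembo and Zeitouni, 1998, Section 2.2), for $-1/\delta\le d\le1$ and independent draws $\lambda_\ell$ from $F_1$,
$$e^{-NK(d)-o(N)}\le \mathbb P\Big\{\sum_{\ell\le N}\lambda_\ell\le dN\Big\}\le e^{-NK(d)}.\tag{2}$$

**Beliefs.** In the model of Rahimian and Jadbabaie (2015), agent $i$ uses a prior $\xi_{i,i}$ for herself and attributes a prior $\xi_{i,j}$ to each neighbor $j$. Her new belief $\mu_{i,t}$ is proportional to the likelihood of her signal times $\xi_{i,i}\prod_j(\mu_{j,t-1}/\xi_{i,j})$. Self-recall is the choice $\xi_{i,i}=\mu_{i,t-1}$. We let the other priors be any functions of time and of the beliefs that she currently sees. The log-belief ratios then satisfy
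$$\phi_{i,t}=\phi_{i,t-1}+\lambda_{i,t}+f_{i,t}(\phi_{t-1}),\qquad \phi_0=0,\tag{3}$$
and any function $f_{i,t}$ of those beliefs arises from some choice of priors. We allow $f_{i,t}$ to be any Borel function on $\mathbb R^n$, which covers all deterministic networks, including time-varying ones. We call the rule

- *monotone* if every $f_{i,t}$ is nondecreasing in each coordinate;
- *neutral* if it is monotone and $f_{i,t}(-\phi)=-f_{i,t}(\phi)$ for all $i,t$;
- *log-linear* if $f_{i,t}(\phi)=[X_t\phi]_i$ for deterministic matrices $X_t\ge0$.

Monotonicity excludes anti-imitation, and it prevents an agent from undoing her self-recall through $f_{i,t}$. The self-recall rule of Rahimian and Jadbabaie is the log-linear rule $X_t=(1-\eta_t)A$, where $A$ is the adjacency matrix and $0<\eta_t<1$.

**Worth of a Rule.** We define
$$W=\frac1C\,\min_i\ \liminf_{t\to\infty}\ -\frac1t\log\max\big\{\mathbb P_+\{\phi_{i,t}\le0\},\ \mathbb P_-\{\phi_{i,t}\ge0\}\big\}.$$
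Isolated agents have $W=1$, and agents who pool their signals have $W=n$. The geometric average $\phi_{i,t}=\frac1n\sum_j\phi_{j,t-1}+\lambda_{i,t}$ also has $W=n$, since it equals $\frac1n\sum_{u<t}\sum_j\lambda_{j,u}+\lambda_{i,t}$. We write $W_n^{\rm mon}\ge W_n^{\rm neu}\ge W_n^{\rm lin}$ for the suprema of $W$ over the three classes.

## 3. Asymptotic Analysis of Learning with Monotone Updates

Fix a monotone rule. We compare its paths under different signal distributions. Let $Y_{j,u}$ be independent uniform variables on $(0,1)$. A *drift profile* is a deterministic array $d=(d_{j,u})$ with $|d_{j,u}|\le1/\delta$. It generates signals through the quantile functions, $\lambda^d_{j,u}=F^{-1}_{d_{j,u}}(Y_{j,u})$, and hence a path $\phi^d$ of (3). These signals are nondecreasing in both $d_{j,u}$ and $Y_{j,u}$. For any two paths, monotonicity gives
$$\phi_{u-1}\ge\phi'_{u-1}\ \Longrightarrow\ \phi_u-\phi'_u\ge\phi_{u-1}-\phi'_{u-1}+\lambda_u-\lambda'_u.\tag{4}$$
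Below, all named times and gaps are fixed multiples of an integer $a$. "With high probability" (w.h.p.) refers to $a\to\infty$, with $n$ and the rule fixed.

**Gaps Close Slowly.** Suppose that $\phi$ and $\phi'$ have constant drifts $d<d'$ during $(s,t]$, and let $G>(d'-d)(t-s)$. The differences $\lambda'_{j,u}-\lambda_{j,u}$ are nonnegative. By the law of large numbers, w.h.p. their sum over $(s,t]$ is less than $G$ for every $j$. Induction with (4) then shows that w.h.p.
$$\phi_s-\phi'_s\ge G\mathbf 1\ \Longrightarrow\ \phi_t\ge\phi'_t.\tag{5}$$

**Accuracy Requires a Margin.** Let $k$ be an even integer with $2\le k\le1/\delta-2$, let $R\ge1$, and suppose that
$$W>w:=3(k+3)^2+12n/R.\tag{6}$$
Consider a profile $d$ with entries $\pm1$ that equals $1$ at all times after $t/R$. We claim that $\phi^d_t>kt\mathbf 1$ w.h.p.

Fix an agent $i$, and obtain $d'$ from $d$ by setting her drift to $-k-2$ at all times. Let $\mathbb Q$ be the law of the signals up to time $t$ under $d'$. By (1),
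$$D_{KL}(\mathbb Q\|\mathbb P_+)\le3C\big((k+3)^2t+4nt/R\big)=wCt.$$
Under $\mathbb Q$, $\log(d\mathbb Q/d\mathbb P_+)$ is a sum of $nt$ independent terms with bounded variances. For $w<w'<W$ it is therefore at most $w'Ct$ w.h.p., and
$$\mathbb Q\{\phi_{i,t}\le0\}\le e^{w'Ct}\,\mathbb P_+\{\phi_{i,t}\le0\}+o(1)\to0.$$
Since $d\ge d'$, (4) gives $\phi^d\ge\phi^{d'}$ at all times, and
$$\phi^d_{i,t}\ge\phi^{d'}_{i,t}+\sum_{u\le t}(\lambda^d_{i,u}-\lambda^{d'}_{i,u}).$$
Each summand has mean at least $k+1$, so the claim follows from the law of large numbers. The same argument applies with the states interchanged.

Let $U^s$ be the path in which all agents have drift $-1$ up to time $s$ and $+1$ afterwards. Let $V^s$ be the path with the opposite drifts. Under (6), for $t\ge Rs$, we have shown that w.h.p.
$$U^s_s<-ks\mathbf 1,\qquad V^s_s>ks\mathbf 1,\qquad U^s_t>kt\mathbf 1,\qquad V^s_t<-kt\mathbf 1.\tag{7}$$

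### 3.1 Agents who Respond Monotonically

Suppose that (6) holds with $R=k$, and take $s=a$ and $t=ka$. By (7), w.h.p. $V^a_a-U^a_a>2ka\mathbf 1$. As $2ka>2(t-a)$, (5) gives $V^a_t\ge U^a_t$ w.h.p., which contradicts the last two inequalities of (7). Every monotone rule therefore satisfies
$$W\le3(k+3)^2+12n/k.\tag{8}$$
Let $k$ be the largest even integer not exceeding $\min\{2n^{1/3},1/\delta-2\}$. Then $k\ge2$ and $k\asymp\min\{n^{1/3},1/\delta\}$, so $W_n^{\rm mon}\lesssim n^{2/3}+n\delta$.

### 3.2 Agents who Treat the Two States Alike

For a neutral rule, a reversal takes longer by a further factor of order $k$. While one path slowly climbs back, the rule must inflate it, and in doing so it inflates every path that lies above it.

Suppose that (6) holds with $R=k^2/2$, and put
$$t_1=a,\qquad t_2=kt_1,\qquad t_3=kt_2/2,\qquad t_4=kt_3,$$
so that $t_3=Rt_1$ and $t_4=Rt_2$. Let $Z^s$ be the path of the rule that starts from $0$ at time $s$ and has drift $0$ afterwards. Since $F_0$ is symmetric and the rule is odd, each coordinate of $Z^s_u$ has a symmetric law. By (4), each coordinate is also a nondecreasing function of the variables $Y$.

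Decreasing events of independent variables are positively correlated (Harris, 1960), so $\mathbb P\{Z^{t_1}_{t_2}\le0\}\ge2^{-n}$. The event that the first coordinate of $Z^{t_3}_{t_4}$ is nonnegative has probability at least $1/2$. It is independent of the previous event because $t_2\le t_3$. Thus both events hold with probability at least $2^{-n-1}$, a bound that does not depend on $a$.

For large $a$ there is consequently an outcome in both events on which all of the following instances of (5) and (7) are valid.

1. At time $t_1$, $Z^{t_1}$ exceeds $U^{t_1}$ by more than $kt_1>t_2-t_1$, and their drifts differ by $1$. Hence $U^{t_1}_{t_2}\le Z^{t_1}_{t_2}\le0$.
2. At time $t_2$, $V^{t_2}$ therefore exceeds $U^{t_1}$ by more than $kt_2>2(t_3-t_2)$, and their drifts differ by $2$. Hence $V^{t_2}_{t_3}\ge U^{t_1}_{t_3}>kt_3\mathbf 1$.
3. At time $t_3$, $V^{t_2}$ therefore exceeds $Z^{t_3}$ by more than $kt_3>t_4-t_3$, and their drifts differ by $1$. Hence $V^{t_2}_{t_4}\ge Z^{t_3}_{t_4}$.

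The first coordinate of $V^{t_2}_{t_4}$ is then nonnegative, contrary to (7). Every neutral rule therefore satisfies
$$W\le3(k+3)^2+24n/k^2.\tag{9}$$
Taking the largest even $k\le\min\{2n^{1/4},1/\delta-2\}$ gives $W_n^{\rm neu}\lesssim n^{1/2}+n\delta^2$.

### 3.3 Priors Set by Two Groups

We now construct rules that match (8) and (9). Split the agents into two groups, each of size at least $n_0=\lfloor n/2\rfloor$, and let $k$ be any positive integer. Let $y_u$ and $z_u$ be the averages of $\phi_{i,u}$ over the first and second group. Let $S'_u$ and $S''_u$ be the corresponding averages of $\sum_{v\le u}\lambda_{i,v}$.

At time $u+1$, all members of a group add the same amount $f_{i,u+1}\in\{-k,0,k\}$, determined by the other group's average. In particular $z_u\ge S''_u-ku$. Both rules below are unchanged when the states are interchanged (in the first rule, together with the roles of the groups), so it suffices to consider $\mathbb P_+$.

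For $\tau\ge1$, let $\mathcal G_\tau$ be the event that $S'_u\ge u/2$ and $S''_u\ge u/2$ for all $u\ge\tau$. By (1) and (2),
$$\mathbb P_+(\mathcal G_\tau^c)\le2\sum_{u\ge\tau}e^{-Cn_0u/8}=e^{-Cn_0\tau/8+o(\tau)}.\tag{10}$$
On $\mathcal G_\tau$ we have $z_u>-ku$ for all $u\ge\tau$.

**Optimists and Pessimists.** The first group adds $+k$, unless $z_u\le-ku$, when it adds $-k$. The second group adds $-k$, unless $y_u\ge ku$, when it adds $+k$. This rule is monotone.

On $\mathcal G_\tau$ the first group adds $+k$ at all times after $\tau$. Hence $y_u\ge u/2+ku-2k\tau\ge ku$ for $u\ge4k\tau$. So everyone adds $+k$ at all times after $R\tau$, where $R=4k$.

**Scouts and Followers.** The first group adds $k\,\mathrm{sgn}(z_u)$ if $|z_u|\ge ku$, and $0$ otherwise. The second group adds $k\,\mathrm{sgn}(y_u)$. With $\mathrm{sgn}(0)=0$, this rule is neutral.

On $\mathcal G_\tau$ the first group adds nothing negative after time $\tau$, so $y_u\ge u/2-k\tau>0$ for $u\ge3k\tau$. The second group then adds $+k$ at all times after $3k\tau$. Hence $z_u\ge u/2+ku-6k^2\tau\ge ku$ for $u\ge12k^2\tau$. So everyone adds $+k$ at all times after $R\tau$, where now $R=12k^2$.

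**Error Probabilities.** For either rule take $\tau=\lfloor t/(4R)\rfloor$. On $\mathcal G_\tau$,
$$\phi_{i,t}\ge\sum_{u\le t}\lambda_{i,u}+kt-2kR\tau\ge\sum_{u\le t}\lambda_{i,u}+kt/2.$$
By (1) and (2), the right side is nonpositive with probability at most $e^{-Ck^2t/8}$. If $k>2/\delta$, it is always positive. Together with (10), this gives
$$W\ge\min\{k^2/8,\ n_0/(32R)\},$$
where the first term may be dropped if $k>2/\delta$.

For the first rule, $k=\lceil n^{1/3}\rceil$ gives $W\gtrsim n^{2/3}$, and with binary signals $k=\lceil3/\delta\rceil$ gives $W\gtrsim n\delta$. For the second rule, $k=\lceil n^{1/4}\rceil$ and $k=\lceil3/\delta\rceil$ give $W\gtrsim n^{1/2}$ and $W\gtrsim n\delta^2$. With Subsections 3.1 and 3.2, this proves our main result.

**Theorem 1.** *In the model of Section 2, for all $n\ge2$, and for Gaussian signals ($\delta=0$) or binary signals with $0<\delta\le1/4$,*
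$$W_n^{\rm mon}\asymp n^{2/3}+n\delta,\qquad W_n^{\rm neu}\asymp n^{1/2}+n\delta^2.$$
*Both orders are attained on a balanced complete bipartite graph.*

## 4. Asymptotic Analysis of Learning with Log-Linear Updates

Log-linear rules are neutral, so we again work under $\mathbb P_+$. Iterating (3) gives
$$\phi_t=\sum_{\tau=1}^tP^{(t,\tau)}\lambda_\tau,\qquad P^{(t,\tau)}=(I+X_t)\cdots(I+X_{\tau+1}),\qquad P^{(t,t)}=I.$$
The entries of $P^{(t,\tau)}$ are nonnegative and nonincreasing in $\tau$, and its diagonal entries are at least one. Define
$$m_t=\mathbb E_+\phi_t=\sum_{\tau\le t}P^{(t,\tau)}\mathbf 1,\qquad g=\liminf_{t\to\infty}\ \min_i\frac{m_{i,t}}t\in[1,\infty].$$
The number $g$ measures how much the beliefs are inflated.

**Inflation Overweights Early Signals.** Let $\kappa=1$ or $1<\kappa<g$. For all large $u$ we have $m_u\ge\kappa u\mathbf 1$, and so
$$(I+X_u)m_{u-1}=m_u-\mathbf 1\ge\Big(1-\frac1{\kappa u}\Big)m_u\ge\Big(1-\frac1u\Big)^{1/\kappa}m_u.$$
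Applying this for $u=\tau+1,\dots,t$ shows that for all large $\tau$ and all $t\ge\tau$,
$$\sum_{\sigma\le\tau}P^{(t,\sigma)}\mathbf 1=P^{(t,\tau)}m_\tau\ge(\tau/t)^{1/\kappa}m_t.\tag{11}$$
Thus every agent puts a share of at least $(\tau/t)^{1/\kappa}$ of her total weight on the first $\tau$ periods.

**A Power-Law Schedule.** For $0\le c<1$, let $h(s)=s^{-c}-1$. The choice
$$X_t=h\big(\tfrac{t-1}t\big)\frac Jn\quad(t\ge2)\qquad\text{gives}\qquad P^{(t,\tau)}=I+h(\tau/t)\frac Jn\tag{12}$$
and $m_{i,t}/t\to g=1/(1-c)$. For $c>0$ this is the rule of Rahimian and Jadbabaie on the complete graph with self-loops. In terms of $g$,
$$H(g):=\int_0^1h^2=\frac{2(g-1)^2}{2-g}\quad\text{for }g<2,$$
and the integral is infinite for $g\ge2$. The same threshold $c=1/2$ marks the onset of superdiffusion in the elephant random walk (Schütz and Trimper, 2004).

### 4.1 Agents who Observe Gaussian Signals

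Here $\phi_{i,t}$ is normal with mean $m_{i,t}$ and variance $v_{i,t}/(2C)$, where $v_{i,t}=\sum_{\tau,j}[P^{(t,\tau)}]_{ij}^2$. Hence
$$W=\min_i\ \liminf_{t\to\infty}\frac{m_{i,t}^2}{t\,v_{i,t}}.$$
Dasaratha and He (2020) use the same ratio of norms for naive sequential learning.

If $g>2$, choose $2<\kappa<g$ and $\tau=\lceil\epsilon t\rceil$. By (11) and the Cauchy–Schwarz inequality, $v_{i,t}\ge\epsilon^{2/\kappa}m_{i,t}^2/(n\tau)$. So $W\le n\epsilon^{1-2/\kappa}$ for every $\epsilon\in(0,1)$, and $W=0$.

If $g\le2$, choose an agent $i$ and a sequence of times along which $m_{i,t}/t\to g$. Let $c=1-1/g$ and $r_t(s)=[P^{(t,\lceil st\rceil)}\mathbf 1]_i$. A row $(p_j)$ with $p_i\ge1$ and sum $r$ satisfies
$$\sum_jp_j^2\ge1+(p_i-1)^2+\sum_{j\ne i}p_j^2\ge1+\frac{(r-1)^2}n.$$
Therefore $v_{i,t}/t\ge1+\frac1n\int_0^1(r_t-1)^2$. By (11), along our sequence and for every $s\in(0,1]$,
$$\liminf\int_0^s(r_t-1)\ge gs^{1/g}-s=\int_0^sh.$$
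The truncation $h_M=\min\{h,M\}$ is a positive mixture of indicators of intervals $(0,s)$. Fatou's lemma thus gives $\liminf\int(r_t-1)h_M\ge\int hh_M\ge\int h_M^2$. Using $(r_t-1)^2\ge2(r_t-1)h_M-h_M^2$ and letting $M\to\infty$, we obtain $\liminf\int(r_t-1)^2\ge H(g)$. Consequently
$$W\le \frac{g^2}{1+H(g)/n},$$
which is zero when $g=2$.

Conversely, the schedule (12) with $g<2$ has $v_{i,t}/t\to1+(2(g-1)+H(g))/n$. We conclude that
$$\max_{1\le g<2}\frac{g^2}{1+(H(g)+2)/n}\le W_n^{\rm lin}\le\max_{1\le g<2}\frac{g^2}{1+H(g)/n}<4.\tag{13}$$
The two maxima differ by $O(1/n)$. To evaluate the second, put $x=2-g$, so that $H=2/x-4+2x$. Then
$$\frac{4(1+H/n)}{g^2}\ge(1+x)\Big(1+\frac Hn\Big)\ge1+x+\frac2{nx}-\frac4n\ge1+2\sqrt{\frac2n}-\frac4n,$$
with equality up to $O(1/n)$ at $x=\sqrt{2/n}$. This gives the following.

**Theorem 2.** *In the model of Section 2 with Gaussian signals, $W_n^{\rm lin}<4$ for every $n$, and*
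$$W_n^{\rm lin}=4-8\sqrt{2/n}+O(1/n).$$
*The schedule (12), with a suitable $c<1/2$, is within $O(1/n)$ of the optimum over all networks and all nonnegative weights.*

### 4.2 Agents who Observe Binary Signals

We first need a lower bound for weighted sums. Let $p_1\ge\dots\ge p_N\ge0$ and $-1/\delta\le d\le1$. If $\sum_{\ell\le N}(\lambda_\ell-d)\le0$, then the cyclic shift that starts just after a maximal partial sum has only nonpositive partial sums. This is the cycle lemma (Dvoretzky and Motzkin, 1947). Exchangeability, summation by parts and (2) therefore give, uniformly in the weights,
$$\mathbb P_+\Big\{\sum_\ell p_\ell\lambda_\ell\le d\sum_\ell p_\ell\Big\}\ge\frac1N\,\mathbb P_+\Big\{\sum_\ell\lambda_\ell\le dN\Big\}\ge e^{-NK(d)-o(N)}.\tag{14}$$
Put $q=\delta/(1+\delta)$ and fix $1<\kappa\le1/q$. There are two cases.

If $g<\kappa$, some agent $i$ has $m_{i,t}\le\kappa t$ infinitely often. Apply (14) with $d=1-\kappa$ to her own signals, and with $d=1$ to those of each other agent. These $n$ events are independent, and on their intersection
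$$\phi_{i,t}\le m_{i,t}-\kappa\sum_\tau[P^{(t,\tau)}]_{ii}\le0.$$
Hence $CW\le K(1-\kappa)$.

If $g\ge\kappa$, take $1<\kappa'<\kappa$ and $\tau=\lceil q^{\kappa'}t\rceil$. By (11), the first $\tau$ periods carry a share of at least $q$ of agent $i$'s weight. All signals in these periods equal $-1/\delta$ with probability $((1-\delta)/2)^{n\tau}$. Independently, by (14) with $d=1$, the later signals contribute at most their mean with probability $e^{-o(t)}$. When both events occur, $\phi_{i,t}\le m_{i,t}(1-q-q/\delta)=0$.

Letting $\kappa'\uparrow\kappa$ and combining the two cases, we find
$$C\,W_n^{\rm lin}\le\max\Big\{K(1-\kappa),\ nq^\kappa\log\frac2{1-\delta}\Big\}.\tag{15}$$

**Weak Signals.** Let $\delta\to0$ and $n\to\infty$ with $\log n/\log(1/\delta)\to\beta\in[0,\infty)$. Then $C\sim\delta^2/2$, and $K(1-\kappa)/C\to\kappa^2$ for fixed $\kappa$. If $\kappa>2+\beta$, then $nq^\kappa=o(\delta^2)$. Thus (15) gives $\limsup W_n^{\rm lin}\le(2+\beta)^2$.

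For the converse, use (12) with any fixed $1<g<2+\beta$, so that $1/c>(2+\beta)/(1+\beta)$. Choose $p\in(1,2]$ such that $pc<1$ and $n^{1-p}\delta^p=o(\delta^2)$. If $\beta=0$ we can take $p=2$, and otherwise any $p$ slightly above $(2+\beta)/(1+\beta)$.

For $u\ge0$, let $\psi(u)=\log\mathbb E_+e^{-u\delta(\lambda-1)}$. Since $\delta\lambda=\pm1$, Hoeffding's lemma and boundedness give $\psi(u)\le\min\{u^2/2,2u\}\le2u^p$. By convexity, for $0<\epsilon<1$ and $u'\ge0$,
$$\psi(u+u')\le\frac{u^2}{2(1-\epsilon)}+2\epsilon^{1-p}(u')^p.$$
Markov's inequality gives
$$\log\mathbb P_+\{\phi_{i,t}\le0\}\le-u\delta m_{i,t}+\sum_{\tau,j}\psi\big(u[P^{(t,\tau)}]_{ij}\big).$$
Taking $u=g\delta$ and letting $t\to\infty$, we get
$$CW\ge g^2\delta^2\Big(1-\frac1{2(1-\epsilon)}\Big)-2(n+\epsilon^{1-p})\Big(\frac{g\delta}n\Big)^p\int_0^1h^p.$$
The integral is finite because $pc<1$, so the last term is $o(\delta^2)$. Passing to the limit, and then letting $\epsilon\to0$ and $g\uparrow2+\beta$, gives the matching bound. Together with the case $\kappa=1/q$ of (15), this proves the following.

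**Theorem 3.** *In the model of Section 2 with binary signals, $0<\delta\le1/4$ and $q=\delta/(1+\delta)$,*
$$W_n^{\rm lin}\le\frac{\max\{1,\ nq^{1/q}\}}C\,\log\frac2{1-\delta}.$$
*If $\delta\to0$ and $n\to\infty$ with $\log n/\log(1/\delta)\to\beta\in[0,\infty)$, then $W_n^{\rm lin}\to(2+\beta)^2$.*

For example, with signals that are correct 55% of the time, any population of up to $11^{11}\approx2.9\times10^{11}$ log-linear agents with self-recall is worth fewer than 159 agents.

**Non-Summable Weights.** In (12), the total weight $x_t$ on the reported beliefs is asymptotic to $c/t$. For $0<c<1/2$ we have $m_{i,t}/t\to g>1$ and $v_{i,t}=O(t)$. Hoeffding's inequality (or the Gaussian tail bound) and the Borel–Cantelli lemma then give $\phi_{i,t}\to\infty$ almost surely under $\mathbb P_+$. The condition $\sum_tx_t<\infty$, which Rahimian and Jadbabaie (2015) present as necessary for convergence, is therefore not necessary.

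**Concluding Remarks.** With two states and Gaussian signals, agents who replace their beliefs by a geometric average can be worth $n$. Agents who keep their own beliefs are worth at best order $n^{2/3}$ under monotone rules, order $n^{1/2}$ under neutral rules, and less than four under log-linear rules. These statements concern the slowest agent, with time tending to infinity for each fixed $n$. We have not determined the constants in Theorem 1. We also leave open what can be attained on bounded-degree networks, with heterogeneous signals, or with more than two states.
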